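# Matching Bandits with Analytic Time Contexts: A Classification of Local Minimax Regret Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recent bandit model for satellite access assigns $N$ of $K$ service provisions to $N$ regions in each period. The revenue of each provision–region pair is linear in a context that includes the service time. The accompanying $O(\ln T)$ regret bound depends on a minimum gap, which vanishes once the best allocation changes continuously over time. We determine what is achievable when the contexts are known real-analytic functions of $t/T$ that include a constant and the time. Each instance has an index $q\in\{0,3,4,5,\dots,\infty\}$, determined by the ties between its optimal allocations. If $q\ge3$ and the revenue probabilities lie strictly between 0 and 1, the minimax regret over every sufficiently small neighborhood of the instance is $\Theta(T^{1/2-1/(2q)})$. The constants depend on the instance and the neighborhood, and there are no logarithmic factors. All the exponents $1/3,3/8,2/5,5/12,\dots$ and $1/2$ occur. One polynomial-time algorithm, given $T$ but not the instance, attains all of them and has regret $O(\ln T)$ when $q=0$.**

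***Index Terms*—combinatorial bandit, contextual bandit, bipartite matching, local minimax regret, lower bound.**

## I. Introduction

The authors of [1] model the allocation of quality of service (QoS) provisions by a satellite network operator (SNO) as a contextual bandit over bipartite matchings. Each provision–region pair has its own linear model. Its context lists the provision, the region, the service time and the user information. They state an $O(\ln T)$ regret bound for an optimistic algorithm.

Including the service time in the context raises three questions. First, the constant in that bound contains $\Delta_{\min}^{-2}$, where $\Delta_{\min}$ is the smallest margin of the best allocation over all periods. If the revenues move smoothly and the best allocation ever changes, then $\Delta_{\min}=O(1/T)$ and the bound is vacuous. Can a different algorithm restore logarithmic regret?

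Second, time contexts arrive in order. A pair that was optimal earlier has been observed at no cost, while any other pair must be explored at a loss. How does this history affect the regret?

Lastly, SNO does not know when or how the best allocation will change. Does adapting to this cost anything in the order of the regret?

We answer these questions for real-analytic contexts that include a constant and the time. The numbers $K$ and $N$ are fixed, and the lower bounds assume probabilities strictly between 0 and 1. The contributions are as follows.

- We define an index $q$ from the ties between adjacent optimal allocations. A tie of order $m$ counts as $m$ if every pair in which the two allocations differ was optimal earlier, and as $2m+1$ otherwise. If any tie exists, then $q\ge3$, and every algorithm has regret $\Omega(T^{1/2-1/(2q)})$ somewhere in each neighborhood of the instance.
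- We give an algorithm that matches this bound up to a constant on small neighborhoods, without knowing $q$. Its regret is $O(\ln T)$ when there is no tie. Hence a locally uniform logarithmic guarantee is possible exactly when one allocation is uniquely optimal at all times.
- We realize every $q\ge3$ with contexts of the form used in [1]. In one example, early demand in one region lowers the cost of a later tie in another region from $T^{4/9}$ to $T^{3/8}$.

Section II reviews earlier results, and Section III gives the model. Sections IV and V state the lower and upper bounds. Section VI evaluates them on explicit instances, and Section VII concludes. The two theorems are proved in the appendices.

*Notation:* $A\triangle B$ is a symmetric difference, $|J|$ is the length of an interval, and $\|f\|=\sup_{[0,1]}|f|$. Positive constants $c,C$ may change from line to line. They may depend on the model, the central instance and the neighborhood radius, but not on $T$. We set $1/\infty=0$.

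## II. Related Works

We discuss combinatorial bandits, time-varying rewards, and the techniques on which the proofs build.

### A. Combinatorial and Contextual Bandits

Logarithmic gap-dependent bounds for combinatorial semi-bandits without contexts appear in [2], [3]. With linear contexts, the worst-case regret is of order $\sqrt T$ up to logarithmic factors [4], [5]. A worst-case lower bound for linear matching bandits is given in [6].

For independent, identically distributed contexts, faster rates follow from a margin exponent $\alpha$. The parametric rate is $T^{(1-\alpha)/2}$ for $\alpha<1$ [7]. The one-dimensional nonparametric rate at smoothness $\beta$ is $T^{1-\beta(1+\alpha)/(2\beta+1)}$ [8], [9]. Setting $\alpha=1/m$ and $\beta=m$ gives our two families of exponents. Here both arise within one parametric model, and the history of the optimal allocation decides which applies.

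### B. Time-Varying Rewards

Manegueu, Carpentier and Yu [10] obtain regret $O(\sqrt T\ln^{3/2}T)$ for piecewise polynomial means. Worst-case rates over Hölder classes are determined in [11], [12]. The latter also gives gap-dependent bounds when the best arm undergoes no significant shift.

The closest instance-dependent result is the upper bound of Krishnamurthy and Gopalan [13] for two slowly varying arms. At a transversal crossing it is of order $T^{1/3}$ up to logarithmic factors, which corresponds to our case $q=3$. These works do not give matching bounds around each instance.

### C. Techniques

Our algorithm separates observations into levels as in [14], [4]. It varies the confidence level to remove logarithms, following [15], [16]. That optimal actions can provide free exploration is studied in [17].

The lower bound uses two-point testing [18] and the classical adjacency rule for matching polytopes [19]. Classifying regret through neighboring actions has a precedent in partial monitoring [20]. We add a perturbation that exposes a tie without making its pairs cheap to explore earlier, and a schedule that shares free observations among levels.

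## III. Model Description and Problem Formulation

### A. Model Description

There are $N\ge1$ regions and $K\ge\max\{N,2\}$ provisions. A *pair* $e=(k,j)$ gives provision $k$ to region $j$. It has a known maximal revenue $r_e=r_j\in(0,1]$. An *allocation* is a set of $N$ pairs that uses each region once and each provision at most once.

In period $t\le T$, pair $e$ has context $\boldsymbol x_e(t/T)$. We make two assumptions throughout.

1. The map $\boldsymbol x_e$ is known and real-analytic on a neighborhood of $[0,1]$.
2. The span $\mathcal F_e$ of its coordinates contains the functions $1$ and $s$.

The context of [1] satisfies both when the user information is analytic in $t/T$. The normalization is natural, since a probability that is affine in $t$ over $T$ periods has slope $O(1/T)$. We delete redundant coordinates, so that the remaining ones are linearly independent. Let $d$ be the largest context dimension.

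An *instance* $\phi$ consists of functions $\phi_e=\boldsymbol x_e^{\mathrm T}\boldsymbol\theta_e\in\mathcal F_e$ with values in $[0,1]$. It is *interior* if all values lie in $(0,1)$. In period $t$, SNO selects an allocation $M_t$. For each $e\in M_t$, it observes an independent Bernoulli variable $Y_e(t)$ with mean $\phi_e(t/T)$ and earns $r_eY_e(t)$.

The value and gap of an allocation at time $s\in[0,1]$ are

$$V_M(s)=\sum_{e\in M}r_e\phi_e(s),\qquad G_M(s)=\max_{M'}V_{M'}(s)-V_M(s).\tag{1}$$

A superscript names the instance when needed. The vector $\chi_M$ is indexed by pairs *and provisions*. It equals 1 on those used by $M$ and 0 elsewhere.

### B. Problem Formulation

The regret of an algorithm $\pi$ is

$$\mathrm{REG}^\pi(T,\phi)=\mathbb E\sum_{t=1}^TG^\phi_{M_t}(t/T).\tag{2}$$

An algorithm tailored to one instance has zero regret on it, so we measure difficulty over a neighborhood. Let $\mathcal B(\phi,\eta)$ be the set of instances $\psi$ with $\max_e\|\psi_e-\phi_e\|\le\eta$. The *local minimax regret* is

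$$\mathrm{REG}^*(T,\phi,\eta)=\inf_\pi\sup_{\psi\in\mathcal B(\phi,\eta)}\mathrm{REG}^\pi(T,\psi).\tag{3}$$

The infimum allows randomized algorithms that know $T$, $\phi$ and $\eta$. We seek the order of (3) in $T$ for small fixed $\eta$.

## IV. Regret Lower Bound

In this section, we define the index of an instance and state the lower bound.

### A. The Tie Index

The symmetric difference of two allocations consists of cycles and of paths whose ends are provisions. The allocations are *adjacent* if there is exactly one component.

We often use the following *exchange property*. Suppose $Q$ is optimal at time $s$ and $M$ is any allocation. Switching $Q$ along one component of $Q\triangle M$ gives an allocation adjacent to $Q$. The gaps of the allocations obtained from the different components sum to $G_M(s)$.

A pair is *established at $\tau$* if it belongs to the unique optimal allocation at some time $s\in[0,\tau)$. Otherwise it is *new at $\tau$*.

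A *tie* is a triple $(\tau,A,B)$ in which $A$ and $B$ are adjacent and both optimal at $\tau$. Its *order* $m$ is the multiplicity of $\tau$ as a zero of $V_A-V_B$, with $m=\infty$ if $V_A\equiv V_B$. Its *index* is

$$\begin{cases}m,&\text{if every pair of }A\triangle B\text{ is established at }\tau,\\ 2m+1,&\text{otherwise.}\end{cases}\tag{4}$$

Let $q(\phi)$ be the largest index of a tie, or 0 if there is none. If no tie has infinite order, analyticity implies that there are finitely many ties.

*Lemma 1:* We have $q(\phi)=0$ if and only if one allocation is uniquely optimal throughout $[0,1]$. Otherwise $q(\phi)\ge3$.

*Proof:* By the exchange property, a tie occurs at every time with a nonunique optimum. The first claim follows by continuity. If $0<q<\infty$, consider the earliest tie $(\tau,A,B)$. The pairs established at $\tau$ all lie in one allocation. The set $A\triangle B$ contains two pairs of the same region, so one of them is new. This tie has index at least 3. ■

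### B. The Lower Bound

*Theorem 1:* Let $\phi$ be interior, with $q=q(\phi)\in\{3,4,\dots,\infty\}$. For each $\eta>0$ there is $c>0$ such that, for all sufficiently large $T$,

$$\mathrm{REG}^*(T,\phi,\eta)\ge c\,T^{\frac12-\frac1{2q}}.\tag{5}$$

*Proof:* See Appendix A. ■

The two cases of (4) have a simple interpretation. At a tie of order $m$, an estimation error $\varepsilon$ matters during about $T\varepsilon^{1/m}$ periods. An established pair has on the order of $T$ free observations, which gives $\varepsilon\asymp T^{-1/2}$. A new pair can be observed cheaply only during those $T\varepsilon^{1/m}$ periods, which gives $T\varepsilon^{2+1/m}\asymp1$.

For $q=0$, the quantity (3) is zero when $\eta$ is small. The classical logarithmic bound [21] then applies to algorithms that must also handle distant instances.

*Proposition 1:* Let $\phi$ be interior with $q(\phi)=0$. An algorithm with worst-case regret $O(T^a)$ for some $a<1$ has regret $\Omega(\ln T)$ on $\phi$.

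*Proof:* See Appendix A. ■

## V. Provision Allocation Algorithm

We now describe one algorithm that attains (5) for every $q$.

### A. The Algorithm

Let $\Lambda=\lceil\log_2\sqrt T\rceil$, $\varepsilon_\ell=2^{-\ell}$ and $z_\ell=2^{\Lambda-\ell}$. Period $t$ is *reserved* for level $\ell\le\Lambda$ if $t$ is an odd multiple of $z_\ell$. Each period is reserved for at most one level.

For each level and pair, SNO keeps a set $S_{\ell,e}$ of periods and a counter $n_{\ell,e}$, initially empty and zero. To *store* period $t$ at level $\ell$ is to add $t$ to $S_{\ell,e}$ for all $e\in M_t$. With $\boldsymbol\Gamma_e=\int_0^1\boldsymbol x_e\boldsymbol x_e^{\mathrm T}ds$, define

$$L_{\ell,e}=1+\ln(1+\varepsilon_\ell^2n_{\ell,e}),\qquad \boldsymbol D_{\ell,e}=L_{\ell,e}\boldsymbol\Gamma_e+\sum_{t'\in S_{\ell,e}}\boldsymbol x_e(t'/T)\boldsymbol x_e(t'/T)^{\mathrm T}.\tag{6}$$

At time $s=t/T$, the squared width and the estimate are

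$$w_{\ell,e}^2=\boldsymbol x_e(s)^{\mathrm T}\boldsymbol D_{\ell,e}^{-1}\boldsymbol x_e(s),\qquad \hat\phi_{\ell,e}=\boldsymbol x_e(s)^{\mathrm T}\boldsymbol D_{\ell,e}^{-1}\sum_{t'\in S_{\ell,e}}\boldsymbol x_e(t'/T)Y_e(t').\tag{7}$$

A pair is *contested* in a set of allocations if it belongs to some but not all of them. All unspecified choices below follow a fixed order.

**Algorithm 1** Multilevel Provision Allocation

In each period $t$, let $\mathcal A_1$ be the set of all allocations. For $\ell=1,2,\dots$:

1. If $\mathcal A_\ell$ has one member or $\ell=\Lambda+1$, use a member of $\mathcal A_\ell$. If $t$ is reserved for a level $\ell'\ge\ell$, store it at level $\ell'$. End the period.
2. Increase $n_{\ell,e}$ by one for every pair $e$ contested in $\mathcal A_\ell$.
3. If a contested pair $e$ has $4L_{\ell,e}w_{\ell,e}^2>\varepsilon_\ell^2$, use a member of $\mathcal A_\ell$ containing $e$. Store $t$ at level $\ell$ and end the period. This is an *exploration triggered by $e$*.
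4. Otherwise, let $\hat V_M$ be the sum of $r_e\hat\phi_{\ell,e}$ over the contested pairs of $M$. Call $M\in\mathcal A_\ell$ *near-best* if $\hat V_M\ge\max_{M'\in\mathcal A_\ell}\hat V_{M'}-2N\varepsilon_\ell$. Fix every coordinate of $\chi$ on which all near-best allocations agree. Let $\mathcal A_{\ell+1}$ consist of the members of $\mathcal A_\ell$ with these fixed values.

*Remark 1:* Each $\mathcal A_\ell$ is described by forced and forbidden pairs and provisions, which can be imposed through large weights. Each level therefore needs $O(KN)$ calls to the Hungarian algorithm, and each period needs $O(KN\ln T)$ calls.

### B. The Regret

*Theorem 2:* Algorithm 1 has regret $O(\sqrt T)$ uniformly over all instances. Moreover, for each instance $\phi$ there are $\eta_0,C>0$ such that, for all $T\ge2$ and $\psi\in\mathcal B(\phi,\eta_0)$,

$$\mathrm{REG}(T,\psi)\le\begin{cases}C\ln T,&q(\phi)=0,\\ C\,T^{\frac12-\frac1{2q(\phi)}},&q(\phi)\ge3.\end{cases}\tag{8}$$

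*Proof:* See Appendix B. ■

The two theorems together give the classification.

*Corollary 1:* If $\phi$ is interior, $q=q(\phi)\ge3$ and $0<\eta\le\eta_0$, then

$$\mathrm{REG}^*(T,\phi,\eta)=\Theta\big(T^{\frac12-\frac1{2q}}\big).$$

Algorithm 1 attains this order without knowing $\phi$, $\eta$ or $q$.

## VI. Performance Evaluation

We evaluate the index exactly on instances with $r_j=1$. Their contexts consist of a constant, the time and one polynomial user profile.

### A. One Region

Take two provisions with probabilities $1/2$ and $1/2+(s-1/2)^m/4$. The only tie is at $s=1/2$. It has order $m$ and involves a new pair, so $q=2m+1$. This gives every odd index $q\ge3$. Two equal constant probabilities give $q=\infty$.

Now add two provisions with probabilities $1/2\pm(s-1/2)/2$. The original provisions are then optimal only at the instant $s=1/2$, and the optimal value does not depend on $m$. The index is still $2m+1$. Allocations that are never uniquely optimal can therefore determine the local minimax rate.

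### B. Two Regions

Let $m\ge4$ be even and $h(s)=(s-3/4)^m/(8m)$. Consider Table I.

TABLE I
PROBABILITIES OF AN INSTANCE WITH EVEN INDEX

| | Region 1 | Region 2 |
|---|---|---|
| Provision 1 | $1/2+h(s)$ | $3/4-s/2$ |
| Provision 2 | $1/2$ | $1/8$ |
| Provision 3 | $1/8$ | $5/8$ |

Write $[k,k']$ for the allocation giving $k$ to region 1 and $k'$ to region 2. Then

$$V_{[2,1]}=\tfrac54-\tfrac s2,\qquad V_{[1,3]}=\tfrac98+h(s),\qquad V_{[2,3]}=\tfrac98,$$

and all other values are below $9/8$. Since $|h'|\le1/8$, the first two curves cross exactly once, transversally, in $(0,1/4)$. This tie has index 3.

The only other tie is between $[1,3]$ and $[2,3]$ at $s=3/4$, with order $m$. Its pairs $(1,1)$ and $(2,1)$ are both established. Hence $q=m$, which gives every even index $q\ge4$.

If the entry $3/4-s/2$ is replaced by $1/8$, region 2 never takes provision 1. The pair $(2,1)$ is then new at $s=3/4$, and $q=2m+1$. For $m=4$, the regret rises from $\Theta(T^{3/8})$ to $\Theta(T^{4/9})$, although the curves of region 1 are unchanged.

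## VII. Conclusion

For analytic contexts that include a constant and the time, we have determined the order of the local minimax regret at every interior instance. The logarithmic guarantee of [1] cannot hold uniformly around any such instance with a tie. The best possible order is then $T^{1/2-1/(2q)}$, and a single algorithm attains it. We have not optimized the dependence on $K$ and $N$. The results assume a known horizon and do not cover contexts with jumps.

## Appendix A
## Proof of Theorem 1 and Proposition 1

We first give a testing lemma, and then build a nearby instance to which it applies.

*Lemma 2:* Let $\psi^\pm$ be obtained from $\psi$ by adding $\pm\varepsilon/r_e$ to $\psi_e$. Suppose both have values in $[\beta,1-\beta]$, and put $c_1=r_e^2\beta(1-\beta)/16$. Let $I$ be a set of $n$ consecutive periods. Assume that:

(i) in each period of $I$, some allocation containing $e$ and some allocation avoiding $e$ have $\psi$-gap at most $\varepsilon/2$;

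(ii) in all but at most $c_1/\varepsilon^2$ of the periods up to the end of $I$, some $\psi$-optimal allocation avoids $e$.

Then every algorithm has regret at least $\min\{\varepsilon n/8,\ c_1/\varepsilon\}$ on $\psi^+$ or on $\psi^-$.

*Proof:* Suppose the regret on $\psi^-$ is below $c_1/\varepsilon$. Under $\psi^-$, using $e$ costs at least $\varepsilon$ whenever a $\psi$-optimal allocation avoids $e$. By (ii), the expected number of uses of $e$ up to the end of $I$ is at most $2c_1/\varepsilon^2$.

Each use contributes at most $4\varepsilon^2/(r_e^2\beta(1-\beta))$ to the Kullback–Leibler divergence between the laws of the history under $\psi^-$ and $\psi^+$. By the chain rule, the divergence up to the end of $I$ is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$.

Let $X$ count the uses of $e$ in $I$. By (i), avoiding $e$ in $I$ costs at least $\varepsilon/2$ under $\psi^+$, and using it costs at least $\varepsilon/2$ under $\psi^-$. The two regrets sum to at least

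$$\tfrac\varepsilon2\,(n-\mathbb E^+X+\mathbb E^-X)\ge\varepsilon n/4.\qquad■$$

*Lemma 3:* Let $A,B$ be adjacent, $e\in A\setminus B$ and $v=\chi_A-\chi_B$. There are vectors $a,b$ such that:

(a) $0\le\langle a,\chi_M\rangle\le2N$ for all $M$, and $\langle a,\chi_A\rangle=\langle a,\chi_B\rangle\ge\langle a,\chi_M\rangle+1$ for $M\ne A,B$;

(b) $\langle b,v\rangle=0$, and $\langle b,y\rangle\le-1$ whenever $y=\chi_P-\chi_{P'}\ne v$ for adjacent $P,P'$ with $e\in P\setminus P'$.

*Proof:* Let $a$ be the indicator of the pairs in $A\cup B$ and of the provisions used by both $A$ and $B$. An allocation maximizes $\langle a,\chi_M\rangle$ exactly when it lies in $A\cup B$ and uses all these provisions. If $A\triangle B$ is a cycle, only $A$ and $B$ lie in $A\cup B$. If it is a path, a maximizer must omit one of the two end provisions, and is again $A$ or $B$. Integrality gives (a).

Let $b=v-\|v\|_1\mathbf 1_e$, where $\mathbf 1_e$ is the unit vector of $e$. When $y_e=1$, the number $\langle b,y\rangle=\langle v,y\rangle-\|v\|_1$ is a nonpositive integer. It vanishes exactly when $y$ agrees with $v$ on the support of $v$.

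In that case, the path or cycle $P\triangle P'$ contains $A\triangle B$. If $A\triangle B$ is a cycle, the two are equal. If it is a path, its end provisions lie in the support of $v$, hence in that of $y$. They are then the ends of $P\triangle P'$, and the two are again equal. Thus $y=v$. ■

*Proof of Theorem 1:* Choose a tie $(\tau,A,B)$ of index $q$ and order $m$. Choose $e\in A\triangle B$, new at $\tau$ if possible, and name the allocations so that $e\in A$. Put $f=V_A^\phi-V_B^\phi$, and take $a,b$ from Lemma 3.

Let $H$ be a common Lipschitz constant of the functions $V_M^\phi(s)+\gamma(\tau-s)\langle b,\chi_M\rangle$, over all $M$ and $\gamma\in[0,1]$. For $\gamma,\delta\in(0,1]$, define

$$g(s)=2H\delta\,a+\gamma(\tau-s)\,b,\qquad \psi_{k,j}=\phi_{k,j}+\frac{g_{(k,j)}+g_k}{r_j}.\tag{9}$$

The perturbation is affine in $s$, so $\psi_{k,j}\in\mathcal F_{(k,j)}$. Moreover,

$$V_M^\psi=V_M^\phi+\langle g,\chi_M\rangle,\qquad V_A^\psi-V_B^\psi=f.$$

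Both $A$ and $B$ are $\phi$-optimal at $\tau$. For $|s-\tau|\le\delta$, the first term of $g$ gives each an advantage of at least $2H\delta$ over every other allocation. The remaining terms can reverse at most $2H\delta$. Thus $A$ and $B$ are two best allocations under $\psi$ on this window.

If $m<\infty$, write $|f(s)|\le C_0|s-\tau|^m$ and set $\delta=(\varepsilon/(2C_0))^{1/m}$. If $m=\infty$, let $\delta$ be a small constant. In both cases, (i) of Lemma 2 holds for $I=\{t:|t/T-\tau|\le\delta\}$.

Below, $\varepsilon\to0$ and $\delta T\to\infty$, so $n\ge\delta T/2$ for large $T$. Fix $\gamma$, and also $\delta$ if $m=\infty$, sufficiently small. Then for large $T$ the instances $\psi^\pm$ belong to $\mathcal B(\phi,\eta)$ and have values in $[\beta,1-\beta]$ for a fixed $\beta>0$.

*Case 1: $q=m$, including $m=\infty$.* Take $\varepsilon=\sqrt{c_1/T}$, so that (ii) holds trivially. Since $\varepsilon n\ge cT^{1/2-1/(2m)}$ and $c_1/\varepsilon\ge c\sqrt T$, Lemma 2 gives (5).

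*Case 2: $q=2m+1<\infty$.* Here $e$ is new at $\tau$. Let $0\le s\le\tau-4NH\delta/\gamma$. There are finitely many ties, and every unique $\phi$-optimum before $\tau$ avoids $e$. By continuity, some $\phi$-optimal allocation $Q$ at $s$ avoids $e$.

Let $P$ be any allocation containing $e$. Obtain $P'$ and $Q'$ by switching $P$ and $Q$ along the component of $P\triangle Q$ that contains $e$. Then $y=\chi_P-\chi_{P'}=\chi_{Q'}-\chi_Q$, so

$$V_P^\phi(s)-V_{P'}^\phi(s)=V_{Q'}^\phi(s)-V_Q^\phi(s)\le0.$$

If $y=v$, then $\langle g(s),y\rangle=0$. Otherwise, Lemma 3 gives

$$\langle g(s),y\rangle\le4NH\delta-\gamma(\tau-s)\le0.$$

Hence $P'$, which avoids $e$, is at least as good as $P$ under $\psi$.

The number of exceptional periods in (ii) is therefore at most $(1+4NH/\gamma)\delta T+1\le CT\varepsilon^{1/m}$. Condition (ii) holds for $\varepsilon=c_2T^{-m/(2m+1)}$ with $c_2$ small. Both $\varepsilon n$ and $1/\varepsilon$ are then at least $cT^{m/(2m+1)}=cT^{1/2-1/(2q)}$, and Lemma 2 gives (5). ■

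*Proof of Proposition 1:* Let $M^*$ be the optimal allocation. Form $\psi$ by replacing each $\phi_e$ with $e\notin M^*$ by a constant strictly between $\max_{e'}\|\phi_{e'}\|$ and 1. Under $\psi$, the gap of $M^*$ is bounded below.

Let $X$ count the periods with $M_t\ne M^*$. The divergence of the history under $\phi$ from that under $\psi$ is at most $C\,\mathbb E_\phi X\le C\,\mathrm{REG}(T,\phi)$. The Bretagnolle–Huber inequality $\mathbb P[E]+\mathbb Q[E^c]\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ [18], with $E=\{X>T/2\}$, gives

$$\mathrm{REG}(T,\phi)+\mathrm{REG}(T,\psi)\ge cT\exp\big(-C\,\mathrm{REG}(T,\phi)\big).$$

The left side is $O(T^a)$, and the claim follows. ■

## Appendix B
## Proof of Theorem 2

Let $\psi$ be the true instance. All constants below are independent of $\psi$. We may assume that $T$ is large. We use throughout that

$$z_\ell^2/4<\varepsilon_\ell^2T\le z_\ell^2,\qquad L_{\ell,e}\le1+\ln(1+z_\ell^2).\tag{10}$$

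### A. Accuracy of Each Level

Give each level its own independent table of outcomes. When a period is stored at a level, read its outcomes from that level's table. The level and the allocation are chosen before the outcomes are seen, so the law of the process is unchanged.

Only Step 4 reads outcomes. Storage at level $\ell$ is decided by Step 3 at level $\ell$ or by Step 1 at a level at most $\ell$. By induction on levels and periods, the tables below level $\ell$ therefore determine which periods reach level $\ell$. They also determine $\mathcal A_\ell$, $n_{\ell,e}$ and $S_{\ell,e}$ in every period.

A *failure* at level $\ell$ is an execution of Step 4 in which $|\hat\phi_{\ell,e}-\psi_e(t/T)|>\varepsilon_\ell$ for some contested $e$. A period is *clean at level $\ell$* if it reaches that level with no failure below it. Put $u_\ell=8KN\varepsilon_\ell$.

*Lemma 4:* Given the tables below level $\ell$, an execution of Step 4 at level $\ell$ fails with probability at most

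$$\sum_{e\text{ contested}}2\exp\big(-\varepsilon_\ell^2/(2w_{\ell,e}^2)\big).\tag{11}$$

The expected number of failures at level $\ell$ is at most $KN\varepsilon_\ell^{-2}$. In a period clean at level $\ell$, the set $\mathcal A_\ell$ contains every optimal allocation, and all its members have gap at most $u_\ell$.

*Proof:* Drop the indices $\ell,e$, and write $\psi_e=\boldsymbol x^{\mathrm T}\boldsymbol\theta$. We have $\boldsymbol\theta^{\mathrm T}\boldsymbol\Gamma\boldsymbol\theta=\int_0^1\psi_e^2\le1$ and $\boldsymbol D\succeq L\boldsymbol\Gamma$. By Cauchy–Schwarz, the bias in Step 4 satisfies

$$|\boldsymbol x^{\mathrm T}\boldsymbol D^{-1}L\boldsymbol\Gamma\boldsymbol\theta|\le\sqrt L\,w\le\varepsilon/2.$$

The squared coefficients of the outcomes in (7) sum to at most $w^2$. Hoeffding's inequality gives (11).

Each term of (11) is at most $2e^{-2L}\le(1+\varepsilon^2n_{\ell,e})^{-2}$. The counter has a different positive value on each occasion, and $\sum_{n\ge1}(1+\varepsilon^2n)^{-2}\le\varepsilon^{-2}$. This proves the second claim.

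The last claim is clear for $\ell=1$. Suppose it holds at level $\ell$ and no failure occurs there. Estimated differences of values then err by at most $2N\varepsilon_\ell$. So every optimal allocation is near-best and survives, and every near-best allocation has gap at most $4N\varepsilon_\ell$.

Duality for the assignment problem gives reduced costs $\kappa_e\ge0$ and prices $\lambda_k\ge0$ such that, for all $M$,

$$G_M=\sum_{e\in M}\kappa_e+\sum_{k\text{ unused by }M}\lambda_k.\tag{12}$$

On each coordinate, a member $M$ of $\mathcal A_{\ell+1}$ agrees with some near-best allocation. Each of its $K$ terms in (12) is therefore at most $4N\varepsilon_\ell$. Hence $G_M\le u_{\ell+1}$. ■

### B. Counting Explorations

*Lemma 5:* There are an integer $p\ge2$ and $\delta_0>0$, depending only on the contexts, with the following property. Let $J\subseteq[0,1]$ be an interval with $|J|\le\delta_0$, and let $g,h$ be positive integers. Let $S$ consist of at least $pg$ periods with $t/T\in J$, any two at least $h$ apart. Then every $f\in\mathcal F_e$ satisfies

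$$\sup_Jf^2\le\frac{4p}{g}\Big(\frac{|J|T}{gh}\Big)^{2p-2}\sum_{t\in S}f(t/T)^2.\tag{13}$$

*Proof:* At each point, a nonzero analytic function has a nonzero derivative of some order. Compactness of $[0,1]$ and of the unit sphere of $\mathcal F_e$ gives $p$ such that $\max_{0\le i<p}|f^{(i)}(s)|\ge c\|f\|$ for all $f$ and $s$. Also $\|f^{(p)}\|\le C\|f\|$.

Taylor's theorem and the equivalence of norms on polynomials of degree below $p$ give

$$\sup_J|f|\ge\big(c|J|^{p-1}-C|J|^p\big)\|f\|.$$

For small $\delta_0$, it follows that $|J|^p\|f^{(p)}\|\le\frac12\sup_J|f|$. Polynomial interpolation at any $p$ distinct points of $J$ thus has error at most $\frac12\sup_J|f|$ on $J$.

Split the first $pg$ periods of $S$ into $g$ groups by their rank modulo $g$. Within a group, the times are at least $gh/T$ apart. Lagrange's formula gives

$$\sup_J|f|\le2\Big(\frac{|J|T}{gh}\Big)^{p-1}\sum_{t\text{ in the group}}|f(t/T)|.$$

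Square, apply Cauchy–Schwarz, and sum over the groups. ■

In this situation, analyticity makes the Gram matrix $\boldsymbol D_S$ of the contexts in $S$ invertible. Moreover, $\boldsymbol x_e(s)^{\mathrm T}\boldsymbol D_S^{-1}\boldsymbol x_e(s)$ is the supremum of $f(s)^2/\sum_{t\in S}f(t/T)^2$ over nonzero $f\in\mathcal F_e$. So (13) bounds this quantity on $J$.

*Lemma 6:* Suppose $e$ triggers $n$ explorations at level $\ell$ at times in an interval $J$, and $L_{\ell,e}\le\bar L$ in those periods, where $\bar L\ge1$. Then

$$n\le C\bar L\,\varepsilon_\ell^{-2}\ln(2+\varepsilon_\ell^2T|J|)\qquad\text{and}\qquad n\le C\bar L\,\varepsilon_\ell^{-4}.\tag{14}$$

*Proof:* Write $\varepsilon=\varepsilon_\ell$, and let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be the contexts of $e$ in these periods.

For the first bound, split $J$ into boundedly many pieces, so that we may assume $|J|\le\delta_0$. Put $g=\varepsilon^{-2}$ and $W=\varepsilon^2T|J|$. We may assume $n>pg$. For $i>pg$, let $\boldsymbol U_i=\sum_{i'<i}\boldsymbol x_{i'}\boldsymbol x_{i'}^{\mathrm T}$. The trigger condition implies $\boldsymbol x_i^{\mathrm T}\boldsymbol U_i^{-1}\boldsymbol x_i>\varepsilon^2/(4\bar L)$. The determinant lemma, (13) with $h=1$, and $n-pg\le T|J|$ give

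$$\Big(1+\frac{\varepsilon^2}{4\bar L}\Big)^{n-pg}\le\frac{\det\boldsymbol U_{n+1}}{\det\boldsymbol U_{pg+1}}\le\Big(1+\sum_{i>pg}\boldsymbol x_i^{\mathrm T}\boldsymbol U_{pg+1}^{-1}\boldsymbol x_i\Big)^d\le(1+4pW^{2p-1})^d.$$

Taking logarithms proves the first bound.

For the second, use $\boldsymbol U_i=\bar L\boldsymbol\Gamma_e+\sum_{i'<i}\boldsymbol x_{i'}\boldsymbol x_{i'}^{\mathrm T}$ for all $i\ge1$. At the $i$th exploration, $\boldsymbol D_{\ell,e}\succeq(L_{\ell,e}/\bar L)\boldsymbol U_i$. Hence again $\boldsymbol x_i^{\mathrm T}\boldsymbol U_i^{-1}\boldsymbol x_i>\varepsilon^2/(4\bar L)$. The same determinant argument gives

$$\frac{n\varepsilon^2}{8\bar L}\le d\ln(1+Cn/\bar L)\le d\sqrt{Cn/\bar L},$$

which proves the second bound. ■

### C. Where Pairs Are Contested

Call $e$ *$u$-contested at $s$* if it is contested in the set $\{M:G_M^\psi(s)\le u\}$.

*Lemma 7:* Let $3\le q=q(\phi)<\infty$ and $\mu=(q-1)/2$. There are $\eta_0,\bar u,\Delta,C>0$ and times $s_e\in[0,1]$ such that the following hold for all $\psi\in\mathcal B(\phi,\eta_0)$ and $0<u\le\bar u$.

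(a) The times at which $e$ is $u$-contested are covered by at most $C$ intervals of total length at most $Cu^{1/q}$.

(b) Those in $[0,s_e]$ are covered by at most $C$ subintervals of $[0,s_e]$ of total length at most $Cu^{1/\mu}$.

(c) If $s_e<1$, there is an interval $J_e\subseteq[0,s_e]$, independent of $\psi$, with $0<|J_e|\le\delta_0$. Throughout $J_e$, an allocation containing $e$ is $\psi$-optimal with margin at least $\Delta$.

*Proof:* If $e$ never belongs to a unique $\phi$-optimum, it is new at all times, and we put $s_e=1$. Otherwise, the times at which it does form a relatively open set with infimum $\sigma_e$. The pair is established at $\tau$ exactly when $\tau>\sigma_e$. Within this open set, choose a short closed interval $J_e$ whose right end $s_e$ precedes every tie time larger than $\sigma_e$. Then (c) holds for small $\eta_0$ and $\Delta$.

Choose $\zeta>0$ smaller than $\tau-s_e$ for all such pairs $e$ and all tie times $\tau>\sigma_e$. Norms on each $\mathcal F_e$ are equivalent. After decreasing $\zeta$ and $\eta_0$, every tie $(\tau,A,B)$ of $\phi$ of order $m$ therefore satisfies

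$$\big|(V_A^\psi-V_B^\psi)^{(m)}(s)\big|\ge c\qquad\text{for }|s-\tau|\le\zeta.$$

Consider the set

$$Z=\{s\in[0,1]:|s-\tau|\le\zeta,\ |V_A^\psi(s)-V_B^\psi(s)|\le u\}.\tag{15}$$

By Rolle's theorem, it has at most $2m+1$ components. If its measure is $\omega>0$, it contains $m+1$ points at mutual distance at least $\omega/(m+1)$. The $m$th divided difference at these points has absolute value at least $c/m!$ and at most $Cu/\omega^m$. Thus $\omega\le Cu^{1/m}$, which is the standard sublevel set estimate.

Now let $e$ be $u$-contested at $s$, and let $A$ be $\psi$-optimal at $s$. The exchange property gives an adjacent $B$ with $e\in A\triangle B$ and $G_B^\psi(s)\le u$. Both allocations have $\phi$-gap at most $u+2N\eta_0$.

The continuous function $G_A^\phi+G_B^\phi$ is bounded away from zero outside the $\zeta$-neighborhood of its zero set. For small $\bar u\le1$ and $\eta_0$, the time $s$ therefore lies in the set (15) of some tie $(\tau,A,B)$. This tie has order $m\le q$, which gives (a). If $s\le s_e$, the choice of $\zeta$ makes $e$ new at $\tau$. Then $2m+1\le q$, which gives (b). ■

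### D. Summing the Losses

Charge each period to the last level $\ell$ at which it is clean. By Lemma 4, its loss is at most $u_\ell$. The loss is zero unless the period is an exploration or a failure at level $\ell$, or $\ell=\Lambda+1$. By (10), Lemma 4 and (14), the expected charge to a level $\ell\le\Lambda$ is at most

$$C\varepsilon_\ell^{-1}\ln^2(2+z_\ell^2)\le C\sqrt T\,z_\ell^{-1}\ln^2(2+z_\ell^2).\tag{16}$$

These terms sum to $O(\sqrt T)$, and level $\Lambda+1$ is charged at most $Tu_{\Lambda+1}=O(\sqrt T)$. This proves the uniform bound and the case $q=\infty$.

If $q=0$, all instances near $\phi$ have an optimum with margin at least some $\Delta>0$. Fix $\ell_0$ with $u_{\ell_0}<\Delta$. A period clean at level $\ell_0$ has no loss. By Lemma 4 and the second bound in (14), the levels below $\ell_0$ have $O(\ln T)$ explorations and failures in expectation. This proves the case $q=0$.

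It remains to treat $3\le q<\infty$. Take the constants of Lemma 7, and fix $\ell_0$ with $u_{\ell_0}<\min\{\bar u,\Delta\}$. Put

$$\rho=\frac12-\frac1{2q}=\frac{\mu}{2\mu+1}\ge\frac13,\qquad \ell_*=\lceil\rho\log_2T\rceil,\qquad\varepsilon_*=\varepsilon_{\ell_*}.$$

Then $1/\varepsilon_*\le2T^\rho$ and $T\varepsilon_*^{2+1/\mu}\le1$.

*1) Free observations.* Call a period *irregular* if it has an exploration or a failure below level $\ell_0$. As above, the expected number of irregular periods is $O(\ln T)$. Let $\mathcal G$ be the event that there are at most $T^{0.7}$ of them. This event is determined by the tables below level $\ell_0$. By Markov's inequality, its complement contributes $O(T^{0.3}\ln T)=O(T^\rho)$ to the regret.

Suppose $s_e<1$. Every regular period with time in $J_e$ ends in Step 1 at a level at most $\ell_0$, and it uses $e$. Consider a level $\ell\le\Lambda$ with $\varepsilon_\ell\le T^{-1/4}$, so that $\ell>\ell_0$ and $z_\ell\le2T^{1/4}$. At least $|J_e|T/(2z_\ell)-1$ periods with time in $J_e$ are reserved for $\ell$, and they are $2z_\ell$ apart. On $\mathcal G$, at least $|J_e|T/(4z_\ell)$ of them enter $S_{\ell,e}$.

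Apply (13) with $h=2z_\ell$ and $g=\lfloor|J_e|T/(4pz_\ell)\rfloor$. By analyticity, $\sup_{J_e}|f|$ is a norm on $\mathcal F_e$, so $\|f\|\le C\sup_{J_e}|f|$. On $\mathcal G$ we obtain

$$w_{\ell,e}^2\le Cz_\ell/T\le C\varepsilon_\ell^2/z_\ell\qquad\text{whenever }t/T>s_e\text{ and }\varepsilon_\ell\le T^{-1/4}.\tag{17}$$

By (10), there is a constant $\bar z$ such that $e$ triggers no exploration when (17) applies and $z_\ell\ge\bar z$.

*2) Levels up to $\ell_*$.* By (16), the levels with $\varepsilon_\ell>T^{-1/4}$ are charged $O(T^{1/4}\ln^2T)$. Failures at levels up to $\ell_*$ are charged at most $\sum_{\ell\le\ell_*}C/\varepsilon_\ell=O(T^\rho)$.

Consider the explorations charged to a level with $\varepsilon_*\le\varepsilon_\ell\le T^{-1/4}$. Here $z_\ell\ge\bar z$ for large $T$. On $\mathcal G$, a pair $e$ therefore triggers them only at times up to $s_e$. These periods are clean at level $\ell$, so they lie in the intervals of Lemma 7(b) with $u=u_\ell$.

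Let $\Phi_\ell$ count the periods with a failure below level $\ell$. Lemma 4 gives $\mathbb E\Phi_\ell\le KN\varepsilon_\ell^{-2}$. Up to time $s_e$, Lemma 7(b) gives

$$n_{\ell,e}\le C(1+T\varepsilon_\ell^{1/\mu})+\Phi_\ell.$$

Put $W_\ell=T\varepsilon_\ell^{2+1/\mu}\le(\varepsilon_\ell/\varepsilon_*)^3$. By Jensen's inequality, the largest value of $L_{\ell,e}$ up to time $s_e$ has expectation at most $C\ln(2+W_\ell)$. Apply the first bound in (14) to each interval. The expected charge of all these explorations is at most

$$C\sum_{\ell\le\ell_*}\varepsilon_\ell^{-1}\ln^2\big(2+(\varepsilon_\ell/\varepsilon_*)^3\big)\le\frac{C}{\varepsilon_*}\sum_{i\ge0}2^{-i}(1+i)^2=O(T^\rho).$$

*3) Levels above $\ell_*$.* Consider a period with positive loss that is charged to a level $\ell>\ell_*$. The set $\mathcal A_\ell$ then has a contested pair.

If some contested pair $e$ has $t/T\le s_e$, then $e$ is $u_{\ell_*}$-contested. By Lemma 7(b), there are at most $C(1+T\varepsilon_*^{1/\mu})$ such periods over all these levels. Each loses at most $C\varepsilon_*$, for a total of $O(1/\varepsilon_*)=O(T^\rho)$.

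Otherwise, every contested pair has $t/T>s_e$. By Lemma 7(a), the period belongs to a deterministic set of at most $CT\varepsilon_\ell^{1/q}$ periods. If $\ell\le\Lambda$ and $z_\ell\ge\bar z$, then on $\mathcal G$ it is not an exploration, so it must be a failure.

The event $\mathcal G$, cleanness at level $\ell$, and the contested pairs are all determined by the tables below level $\ell$. By (11) and (17), the conditional failure probability is at most $Ce^{-cz_\ell}$. At the remaining levels $z_\ell$ is bounded, so the same bound holds trivially for the probability of being charged. The expected loss of these periods on $\mathcal G$ is at most

$$C\sum_{\ell\le\Lambda+1}T\varepsilon_\ell^{1+1/q}e^{-cz_\ell}\le C\,T^{\frac12-\frac1{2q}}\sum_{\ell\le\Lambda+1}z_\ell^{1+1/q}e^{-cz_\ell}=O(T^\rho).$$

Adding the three parts proves (8). ■

## References

[1] "Resource allocation for satellite network access: A combinatorial bandit learning approach," manuscript.

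[2] Y. Gai, B. Krishnamachari, and R. Jain, "Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations," *IEEE/ACM Trans. Networking*, vol. 20, no. 5, 2012.

[3] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *Proc. AISTATS*, 2015.

[4] W. Chu, L. Li, L. Reyzin, and R. E. Schapire, "Contextual bandits with linear payoff functions," in *Proc. AISTATS*, 2011.

[5] K. Takemura *et al.*, "Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions," in *Proc. AAAI*, 2021.

[6] Y. Guo, X. J. Yang, and C. Shi, "A linear matching bandit approach to online multi-human multi-robot teaming," arXiv:2606.29221, 2026.

[7] A. Goldenshluger and A. Zeevi, "Woodroofe's one-armed bandit problem revisited," *Ann. Appl. Probab.*, vol. 19, no. 4, 2009.

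[8] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," in *Proc. COLT*, 2010.

[9] Y. Hu, N. Kallus, and X. Mao, "Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes," *Operations Research*, vol. 70, no. 6, 2022.

[10] A. G. Manegueu, A. Carpentier, and Y. Yu, "Generalized non-stationary bandits," arXiv:2102.00725, 2021.

[11] S. Jia, Q. Xie, N. Kallus, and P. I. Frazier, "Smooth non-stationary bandits," arXiv:2301.12366, 2023.

[12] J. Suk, "Adaptive smooth non-stationary bandits," arXiv:2407.08654, 2024.

[13] R. Krishnamurthy and A. Gopalan, "On slowly-varying non-stationary bandits," arXiv:2110.12916, 2021.

[14] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," *J. Mach. Learn. Res.*, vol. 3, 2002.

[15] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

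[16] Y. Li, Y. Wang, and Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," in *Proc. COLT*, 2019.

[17] B. Hao, T. Lattimore, and C. Szepesvári, "Adaptive exploration in linear contextual bandit," in *Proc. AISTATS*, 2020.

[18] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[19] V. Chvátal, "On certain polytopes associated with graphs," *J. Combin. Theory Ser. B*, vol. 18, 1975.

[20] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring—classification, regret bounds, and algorithms," *Math. Oper. Res.*, vol. 39, no. 4, 2014.

[21] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, no. 1, 1985.
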